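\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\EG}{\mathsf{EG}}
\newcommand{\Glob}{\mathsf{Global}}

\title{Beyond Quasi-Sharpness: Optimal Parameter-Free Methods for Generalized-Smooth Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For variational inequalities (VIs) with $\alpha$-symmetric, $p$-quasi-sharp operators, Chu, Liu, and Huang gave a parameter-free method whose squared distance to the solution set decays linearly for $p\le2$ and as $\mathcal O(k^{-2/(p-2)})$ for $p>2$. Quasi-sharpness is an inequality imposed at every solution, and it forces the solution set to be convex. We impose it only at a nearest solution and determine the optimal rates for $p\ge2$. One explicit parameter-free method retains the known rates under quasi-sharpness. Under the weaker condition, it terminates finitely for $p=1$, converges with order $1/(p-1)$ for $1<p<2$, and converges linearly for $p=2$. For $p>2$, it retains the known rate up to a logarithmic factor if the solution set is convex, and has rate $\mathcal O(k^{-1/(p-2)})$ in general. A randomized method improves the last rate to $\mathcal O(k^{-3/(2(p-2))})$. Both exponents are optimal. For Lipschitz operators with $p=2$ and condition number $\kappa$, the deterministic and randomized oracle complexities are $\Theta(\kappa^2\log(1/\varepsilon))$ and $\Theta(\kappa^{4/3}\log(1/\varepsilon))$.
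\end{abstract}

\section{Introduction}

Let $U\subseteq\R^m$ be closed and convex, and let $F:U\to\R^m$. The variational inequality (VI) problem, which covers constrained optimization, saddle-point problems, and games, asks for $u^*\in U$ with
\begin{equation}\label{eq:VI}
\ip{F(u^*)}{u-u^*}\ge0,\qquad\forall u\in U.
\end{equation}
We write $U^*$ for the solution set and $d(u)=\operatorname{dist}(u,U^*)$.

\paragraph{Extragradient methods and generalized smoothness.}
The extragradient method \cite{Kor} is classically analyzed for Lipschitz operators. Following \cite{Zhang,Chen}, recent work assumes only $\alpha$-symmetric generalized smoothness:
\begin{equation}\label{eq:smooth}
\|F(u)-F(v)\|\le\Bigl(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\Bigr)\|u-v\|,\qquad u,v\in U.
\end{equation}
For monotone operators, rates under \eqref{eq:smooth} appear in \cite{CL,GL}, and nearly matching complexity bounds for $\alpha=1$ in \cite{Rud}. Parameter-free methods for locally Lipschitz monotone operators are studied in \cite{Mal,SK,OTL}.

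\paragraph{Quasi-sharpness and last-iterate rates.}
Without monotonicity, the usual hypothesis for last-iterate rates in this setting is $p$-quasi-sharpness:
\begin{equation}\tag{QS}\label{QS}
\ip{F(u)}{u-u^*}\ge\mu\,d(u)^p\qquad\text{for all }u\in U\text{ and all }u^*\in U^*.
\end{equation}
Vankov, Nedi\'c, and Sankar \cite{VNS} obtained rates under \eqref{eq:smooth} and \eqref{QS} with parameter-dependent stepsizes. The work closest to ours is that of Chu, Liu, and Huang \cite[Theorems 3.4 and 3.5]{CLH}. Their parameter-free method PF-AEG converges to a solution, and $d(z_k)^2$ decays linearly for $p\le2$ and as $\mathcal O(k^{-2/(p-2)})$ for $p>2$.

\paragraph{Sharpness at a nearest solution.}
Under \eqref{QS}, continuity gives $U^*=\{s\in U:\ip{F(u)}{u-s}\ge0\ \forall u\in U\}$, so $U^*$ is necessarily convex. We study the weaker condition
\begin{equation}\tag{NS}\label{NS}
\ip{F(u)}{u-u^*}\ge\mu\,d(u)^p\qquad\text{for all }u\in U\text{ and some }u^*\in U^*\text{ nearest to }u.
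\end{equation}
Two examples on $\R^2$, with $p\ge2$ and $\alpha=1$, show the difference. The operator $F(x,y)=(y,|y|^{p-2}y)$ satisfies \eqref{NS}, but none of its solutions satisfies the Minty or weak Minty inequality. The operator $F(x,y)=(0,|v|^{p-2}v)$ with $v=y-\frac12\sin x$ satisfies \eqref{NS} by Lemma~\ref{lem:graph}, and its solution set is a sine curve. Analyses that track the distance to one fixed solution do not apply to such problems.

For $p=2$, \eqref{NS} is the restricted secant inequality \cite{ZY}. Without constraints, gradient descent is known to need $\mathcal O(\kappa^2\log(1/\varepsilon))$ steps, where $\kappa=L/\mu$. Guille-Escuret et al.\ \cite{GE} proved this optimal when Lipschitz continuity is relaxed to $\|F(u)\|\le Ld(u)$. To our knowledge, the complexity under \eqref{NS} has not been determined for Lipschitz operators.

\paragraph{Main contributions.}
\begin{enumerate}[label=(\roman*)]
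\item \textbf{Weaker hypothesis and faster rates.} Theorem~\ref{thm:main} gives one deterministic parameter-free method with all the deterministic rates claimed for it in Table~\ref{tab}. Under \eqref{QS}, it recovers the convergence and rates of \cite{CLH}, and improves linear convergence to superlinear or finite convergence when $p<2$. For $p\le2$, these conclusions persist under \eqref{NS}.
\item \textbf{Acceleration by randomization.} For $p>2$ and general solution sets, Theorem~\ref{thm:rand} multiplies the deterministic exponent by $3/2$, again without using problem constants.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} determines the deterministic and randomized complexities for Lipschitz operators under \eqref{NS}, for every $p\ge2$, up to factors depending only on $p$. In particular, no method retains the exponent of \cite{CLH} on the whole class.
\end{enumerate}

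\begin{table}[H]
\centering\small
\caption{Parameter-free guarantees for $d^2$ after $k$ operator evaluations under \eqref{eq:smooth}. Rows with \eqref{NS} assume that $F$ is bounded on $U^*$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|c|c|c|c|}\hline
Method&Hypothesis&$p=1$&$1<p<2$&$p=2$&$p>2$\\\hline
PF-AEG \cite{CLH}&\eqref{QS}&linear&linear&linear&$k^{-2/(p-2)}$\\\hline
Algorithm~\ref{alg:det}&\eqref{QS}&finite&order $\frac1{p-1}$&linear&$k^{-2/(p-2)}$\\
Algorithm~\ref{alg:det}&\eqref{NS}, $U^*$ convex&finite&order $\frac1{p-1}$&linear&$(k/\log k)^{-2/(p-2)}$\\
Algorithm~\ref{alg:det}&\eqref{NS}&finite&order $\frac1{p-1}$&linear&$k^{-1/(p-2)}$, optimal\\\hline
Algorithm~\ref{alg:rand} (random)&\eqref{NS}&--&--&--&$k^{-3/(2(p-2))}$, optimal\\\hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the assumptions and auxiliary results. Sections~\ref{sec:det} and~\ref{sec:rand} present and analyze the two methods. Section~\ref{sec:lower} proves their optimality, and Section~\ref{sec:concl} lists what remains open.

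\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

Norms are Euclidean, $P$ is the projection onto $U$, and $d_S=\operatorname{dist}(\cdot,S)$. The positive constants $c,C$ may change from line to line. In the lemmas, they depend only on $p$ and on the number $L$ defined below, unless stated otherwise.

\begin{assumption}\label{a1}
$U$ is a nonempty closed convex subset of $\R^m$.
\end{assumption}
\begin{assumption}\label{a2}
$F$ is continuous and satisfies \eqref{eq:smooth} with $L_0,L_1\ge0$ and $0<\alpha\le1$.
\end{assumption}
\begin{assumption}\label{a3}
$U^*\ne\emptyset$, and for some $\mu,p>0$, either (a) \eqref{NS} holds and $F$ is bounded on $U^*$, or (b) \eqref{QS} holds.
\end{assumption}

The boundedness in (a) is automatic if $U=\R^m$ or $U^*$ is bounded. Case (b) is included so that every problem treated in \cite[Section 3]{CLH} is covered. In both cases, $\mu d(u)^{p-1}\le\|F(u)\|$ for $u\notin U^*$. Letting $u$ approach a nearest solution along a segment shows that $p<1$ forces $U^*=U$. We therefore assume $p\ge1$.

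\subsection{Auxiliary Results}

The projection is nonexpansive, and
\begin{equation}\label{eq:proj}
\ip{v-Pv}{y-Pv}\le0,\qquad v\in\R^m,\ y\in U.
\end{equation}
As in \cite{Zhang,VNS}, we clip the operator. Put $L=\max\{1,L_0+L_1\}$ and
\[
M(u)=\max\{1,\|F(u)\|\},\quad G(u)=\frac{F(u)}{M(u)},\quad u^+=P(u-G(u)),\quad r(u)=M(u)\|u-u^+\|.
\]
The operators $F$ and $G$ have the same solutions. One evaluation of $F$ gives the residual $r(u)$.

\begin{lemma}\label{lem:clip}
Under Assumptions~\ref{a1}--\ref{a3}, the maps $G$ and $\ln M$ are $L$-Lipschitz on $U$, and
\begin{equation}\label{eq:res}
r(u)\le CM(u)d(u),\qquad \mu\,d(u^+)^p\le Cr(u)\,d(u^+).
\end{equation}
Let $\beta=1/\max\{1,p-1\}$. There are $r_0,C'>0$, depending on $L,p,\mu$, with $r_0=1$ if $p>1$, such that
\begin{equation}\label{eq:eb}
r(u)\le r_0\quad\Longrightarrow\quad d(u)\le C'r(u)^\beta.
\end{equation}
\end{lemma}

\begin{proof}
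By \eqref{eq:smooth}, the pointwise Lipschitz modulus of $F$ at $u$ is at most $LM(u)$. The maps $g\mapsto g/\max\{1,\|g\|\}$ and $g\mapsto\ln\max\{1,\|g\|\}$ have pointwise modulus at most $1/\max\{1,\|g\|\}$. Thus $G$ and $\ln M$ have modulus at most $L$ throughout the convex set $U$, which proves the first claim. In particular,
\begin{equation}\label{eq:lip}
u\mapsto P(u-\tau G(u))\quad\text{is $(1+\tau L)$-Lipschitz and fixes every solution.}
\end{equation}
Hence $\|u-u^+\|\le(2+L)d(u)$. Let $s$ be the solution given by \eqref{NS} at $u^+$. By \eqref{eq:proj},
\[
\frac{\mu\,d(u^+)^p}{M(u^+)}\le\ip{G(u^+)-G(u)+u-u^+}{u^+-s}\le(1+L)\|u-u^+\|\,d(u^+).
\]
Since $\|u-u^+\|\le1$, we have $M(u^+)\le e^LM(u)$, and \eqref{eq:res} follows. Finally, $d(u)\le r(u)+d(u^+)$ gives \eqref{eq:eb}; for $p=1$, note that $d(u^+)=0$ once $Cr(u)<\mu$.
\end{proof}

The next lemma is a variant of \cite[Chapter 2, Lemma 6]{Pol}.

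\begin{lemma}\label{lem:rec}
Let $p>2$, $a\ge0$, $b>0$, and let nonnegative numbers satisfy $v_{i+1}\le(1+a/K)v_i-bv_i^{p/2}$ for $0\le i<K$. Then $v_K\le C(bK)^{-2/(p-2)}$, with $C$ depending only on $a,p$.
\end{lemma}

\begin{proof}
The numbers $\tilde v_i=(1+a/K)^{-i}v_i$ satisfy $\tilde v_{i+1}\le\tilde v_i-\frac b{1+a}\tilde v_i^{p/2}$. We may assume that they are positive. By convexity, $\tilde v_i^{1-p/2}$ increases by at least $(\frac p2-1)\frac b{1+a}$ at each step. Now use $v_K\le e^a\tilde v_K$.
\end{proof}

Call a nonempty closed set $S\subseteq U^*$ \emph{admissible} if every $u\in U$ has a nearest point $s(u)\in S$ with
\[
\Delta(u):=\ip{G(u)}{u-s(u)}\ge0.
\]
The set $U^*$ is admissible, with $\Delta\ge\mu d^p/M$. Under \eqref{QS}, every singleton in $U^*$ is also admissible.

\section{Parameter-Free Restarted Extragradient Method}\label{sec:det}

\subsection{Algorithmic Framework}

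The method is built from two routines.

The routine $\Proj(z,n)$ performs $n^2$ steps $x\gets P(x-G(x)/n)$ from $z$ and returns the last point.

The routine $\EG(z,q,K)$ sets $\lambda=1$, makes $K$ attempts, and returns the final $z$. An attempt computes
\[
t^0=z,\qquad t^{i+1}=P(z-\lambda G(t^i)),\quad 0\le i\le q.
\]
If $\lambda\|G(t^i)-G(t^{i-1})\|\le\frac12\|t^i-t^{i-1}\|$ for all $1\le i\le q$, the attempt is accepted and $z\gets t^{q+1}$. Otherwise $\lambda\gets\lambda/2$. Depth $q=1$ gives the extragradient step, and larger depths approximate a proximal step, as observed in \cite{Nem}.

For $n=2^q$, let $[u]=u$ if $r(u)\le1/q$, and let $[u]$ be the initial point $z_0$ otherwise. Define
\begin{equation}\label{eq:global}
u_1=\bigl[\EG(z_0,1,n^2)\bigr],\qquad u_2=\bigl[\EG(u_1,q,\lceil n^2/q\rceil)\bigr],\qquad\Glob(n)=\Proj(u_2,n).
\end{equation}
Each stage is slower than the previous one but needs less structure. Each also preserves, up to a constant, the accuracy guaranteed by the earlier stages. The method therefore need not know which hypothesis holds.

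\begin{algorithm}[H]
\caption{Parameter-Free Restarted Extragradient Method}\label{alg:det}
\textbf{Initialization:} Choose $z_0\in U$. Set $u=z_0$ and $n=2$.

\textit{Step 1:} Set $\nu=2$. Repeat the following until this step has used $n^2$ evaluations of $F$, discarding an unfinished trial.
\begin{itemize}[nosep]
\item If $r(u^+)\le r(u)/2$, set $u\gets u^+$.
\item Otherwise compute $v=\Proj(u,\nu)$. Set $u\gets v$ if $r(v)\le r(u)/2$, and $\nu\gets2\nu$ if not.
\end{itemize}

\textit{Step 2:} If $r(u)>2^{-n}$, set $u\gets\Glob(n)$.

\textit{Step 3:} Report $u$, and stop if $r(u)=0$. Otherwise double $n$ and go to Step 1.
\end{algorithm}

Round $n$ uses $\Theta(n^2)$ evaluations and projections. Let $z_k$ be the last point reported within the first $k$ evaluations. Unlike PF-AEG, the method restarts and discards some trials; all of this work is counted in $k$.

\subsection{Convergence Analysis}

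The main difficulty is that $G$ need not be small near $U^*$, while the nearest solution may jump from step to step. Part (i) of the next lemma is a discrete form of the regularizing effect of gradient flows \cite{Bre}. The treatment of the normal vectors in part (ii) follows an idea of \cite{NSV}.

\begin{lemma}\label{lem:path}
Let $x_0\in U$ and $x_{i+1}=P(x_i-G(x_i)/N)$, where $N\ge1$ is an integer. Let $w$ be the polygonal path with $w(i/N)=x_i$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $1\le b\le2N$, we have $\|x_b-x_{b-1}\|\le C\operatorname{diam}\{x_0,\dots,x_b\}/b$.
\item If $S$ is admissible and $f(t)=d_S(w(t))^2$, then
\begin{equation}\label{eq:key}
f'(t)\le-2\Delta(w(t))+\frac{Cf(0)}{Nt^2}\qquad\text{for almost every }t\in[1/N,2].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=1/N$, $e_i=x_{i+1}-x_i$, and $\delta_i=\|e_i\|$.

\textbf{(i)} The case $b=1$ is trivial. Let $b\ge2$, $a=\lfloor b/2\rfloor$, and let $D$ be the diameter. Choose $y\in\{x_0,\dots,x_b\}$ minimizing $\ip{G(x_0)}{\cdot}$, and put $\psi_i=\tau\ip{G(x_0)}{x_i-y}\ge0$. For $i\le b$, we have $\tau\|G(x_i)-G(x_0)\|\le\rho:=2LD/b$. Testing \eqref{eq:proj} at $y$ and at $x_i$ gives, for $i<b$,
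\[
\psi_{i+1}\le\tfrac12\|x_i-y\|^2-\tfrac12\|x_{i+1}-y\|^2+\rho D,\qquad
\delta_i^2\le\psi_i-\psi_{i+1}+\rho\delta_i.
\]
Averaging the first inequality over $0\le i<a$ yields $j\in[1,a]$ with $\psi_j\le CD^2/b$. The second implies $\delta_i^2\le2(\psi_i-\psi_{i+1})+\rho^2$. Averaging this over $j\le i<j+a$ yields $i<b$ with $\delta_i\le CD/b$. By \eqref{eq:lip}, $\delta_{b-1}\le e^{2L}\delta_i$.

\textbf{(ii)} The function $f$ is locally Lipschitz. Let $t\in(i\tau,(i+1)\tau)$ be a point of differentiability, with $1\le i<2N$. Write $w=w(t)$ and $s=s(w)$. Since $f\le\|w(\cdot)-s\|^2$ with equality at $t$, we have $f'(t)=2N\ip{w-s}{e_i}$.

The vector $\zeta_{i+1}=-e_i-\tau G(x_i)$ is normal to $U$ at $x_{i+1}$. Hence $\ip{\zeta_{i+1}}{e_i}\ge0\ge\ip{\zeta_i}{e_i}$, and
\[
\ip{\zeta_{i+1}}{s-w}\le\ip{\zeta_{i+1}}{x_{i+1}-w}\le\ip{\zeta_{i+1}-\zeta_i}{e_i}\le\bigl(\delta_i+(1+L)\delta_{i-1}\bigr)\delta_i.
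\]
Substituting $e_i=-\tau G(x_i)-\zeta_{i+1}$ gives
\[
f'(t)\le-2\Delta(w)+2L\delta_id_S(w)+CN(\delta_i+\delta_{i-1})\delta_i.
\]
By \eqref{eq:lip}, the path up to time $2$ stays within $e^{2L}d_S(x_0)$ of $s(x_0)$. Part (i) then gives $\delta_{i-1},\delta_i\le Cd_S(x_0)/i$. The two error terms are thus at most $CNf(0)/i^2$, and $i\ge Nt/2$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $S$ be admissible, $n\ge2$, $v=\Proj(z,n)$, and $D=d_S(z)$. Then $d_S\le CD$ on the whole polygonal path of the routine. If $\Delta\ge\mu'd_S^p$ on this path, with $\mu'>0$, then
\[
d_S(v)^2\le\begin{cases}CD^2/(\mu'n),&p=2,\\ C(\mu'n)^{-2/(p-2)}+C2^{-n/4}D^2,&p>2.\end{cases}
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:path} with $N=n$, so that $v=w(n)$. By \eqref{eq:lip}, $f\le e^{2L}D^2$ on $[0,1]$. Applying \eqref{eq:key} from the starting point $w(j-1)$ gives
\begin{equation}\label{eq:delay}
f'(t)\le-2\Delta(w(t))+C_1f(j-1)/n\qquad\text{a.e.\ on }[j,j+1],\quad1\le j<n.
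\end{equation}
Thus $\max_{[0,j+1]}f\le(1+C_1/n)\max_{[0,j]}f$, which gives $f\le C_2D^2$ on $[0,n]$.

If $p=2$, then $f'\le-2\mu'f+CD^2/n$ on $[1,n]$. Integration proves the bound.

Let $p>2$. Suppose that $f\le Y$ on $[t_0,n]$ and $\mu'(Y/2)^{p/2}\ge C_1Y/n$. After time $t_0+2$, \eqref{eq:delay} gives $f'\le-\mu'(Y/2)^{p/2}$ wherever $f\ge Y/2$. Hence $f\le Y/2$ from time $t_0+2+(Y/2)^{1-p/2}/\mu'$ onward.

Start with $Y=C_2D^2$, and repeat this halving while $Y\ge Y_*:=C_3(\mu'n)^{-2/(p-2)}$. For large $C_3$, the required inequality holds, and the geometric terms $(Y/2)^{1-p/2}/\mu'$ sum to at most $n/2$. By time $n$, either $Y<Y_*$ or at least $\lfloor n/4\rfloor$ halvings have occurred.
\end{proof}

\begin{lemma}\label{lem:eg}
In $\EG$, we have $\lambda\ge1/(4L)$, and at most $C$ attempts are rejected. Consider an accepted attempt from $z$ to $z'$, and put $t=t^q$. Then $\|t-z\|\le Cd(z)$, and the following hold.
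\begin{enumerate}[label=\textup{(\roman*)}]
\item If $S$ is admissible and convex, then
\[
d_S(z')^2\le(1+C4^{-q})d_S(z)^2-\bigl(d_S(z)-d_S(t)\bigr)^2-2\lambda\Delta(t).
\]
\item If $q=1$, then $\|z'-y\|^2\le\|z-y\|^2-\frac34\|z-t\|^2-2\lambda\ip{G(t)}{t-y}$ for all $y\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every attempt with $\lambda\le1/(2L)$ is accepted, which proves the first sentence. In an accepted attempt, $\|t^{i+1}-t^i\|\le\frac12\|t^i-t^{i-1}\|$, and $\|t^1-z\|\le(2+L)d(z)$ by \eqref{eq:lip}. Thus $\|t-z\|\le Cd(z)$, and $\xi=\lambda(G(t^{q-1})-G(t))$ satisfies $\|\xi\|\le2^{-q}\|t^1-z\|$. Applying \eqref{eq:proj} first to $z'$ and then to $t$ gives, for $y\in U$,
\begin{align*}
\|z'-y\|^2&\le\|z-y\|^2-\|z'-z\|^2+2\lambda\ip{G(t)}{y-z'}\\
&\le\|z-y\|^2-\|z-t\|^2-2\lambda\ip{G(t)}{t-y}-\|z'-t\|^2+2\ip{\xi}{z'-t}\\
&\le\|z-y\|^2-\|z-t\|^2-2\lambda\ip{G(t)}{t-y}+\|\xi\|^2.
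\end{align*}
This proves (ii). For (i), take $y=s(t)$. Convexity of $S$ gives $\ip{t-y}{z-y}\le\ip{t-y}{z-s(z)}\le d_S(t)d_S(z)$. Therefore
\[
\|z-y\|^2-\|z-t\|^2=2\ip{t-y}{z-y}-d_S(t)^2\le d_S(z)^2-\bigl(d_S(z)-d_S(t)\bigr)^2.
\]
Since $d\le d_S$, we also have $\|\xi\|^2\le C4^{-q}d_S(z)^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg:det} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $1\le p\le2$, then $z_k$ converges R-linearly to a solution.
\item If $p=1$, the method stops at a solution. If $1<p<2$, it eventually takes only steps $u\gets u^+$, at one evaluation each, with $d(u^+)\le Cd(u)^{1/(p-1)}$. In particular, $d(z_k)\le\exp(-e^{ck})$ for large $k$.
\item If $p>2$, then
\[
d(z_k)^2=\begin{cases}
\mathcal O\bigl(k^{-1/(p-2)}\bigr)&\text{in general},\\
\mathcal O\bigl((k/\log k)^{-2/(p-2)}\bigr)&\text{if $U^*$ is convex},\\
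\mathcal O\bigl(k^{-2/(p-2)}\bigr)&\text{under \eqref{QS}}.
\end{cases}
\]
In the last case, $z_k$ converges to a solution.
\end{enumerate}
The constants here may depend on the problem and on $z_0$.
\end{theorem}

\begin{proof}
Call a subset of $U$ \emph{controlled} if $d$ and $M$ are bounded on it. Bounded sets are controlled. In case (a), so is every set on which $d$ is bounded, because $\ln M$ is Lipschitz. On a controlled set, with $S=U^*$,
\begin{equation}\label{eq:controlled}
r\le Cd,\qquad\Delta\ge c\,d^{\max\{p,2\}}.
\end{equation}

\emph{The outputs $y_n=\Glob(n)$.} In case (a), \eqref{eq:eb} and the definition of $[\,\cdot\,]$ give $d(u_1),d(u_2)\le C$. By Lemma~\ref{lem:proj}, the last stage of \eqref{eq:global} stays in a controlled set independent of $n$. If $U^*$ is convex, so do the points $z,t$ of all accepted attempts in the second stage. This follows from Lemma~\ref{lem:eg}(i), since there are at most $4^q$ attempts. In case (b), apply Lemmas~\ref{lem:proj} and~\ref{lem:eg} to one fixed solution. They show that the corresponding points of all three stages stay in a fixed ball.

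Lemma~\ref{lem:proj} and \eqref{eq:controlled} now give $d(y_n)\to0$ and $r(y_n)\to0$. For $p>2$, they give
\begin{equation}\label{eq:r1}
d(y_n)^2\le Cn^{-2/(p-2)}.
\end{equation}

Suppose that $p>2$ and $U^*$ is convex. Distinguishing $d(t)\le d(z)/2$ from $d(t)>d(z)/2$ in Lemma~\ref{lem:eg}(i), we obtain
\[
d(z')^2\le(1+Cn^{-2})d(z)^2-c\,d(z)^p
\]
for each accepted attempt of the second stage. By Lemma~\ref{lem:rec}, its output has $d^2\le C(n^2/q)^{-2/(p-2)}$. For large $n$, this output passes the test $r\le1/q$. Lemma~\ref{lem:proj} then gives
\begin{equation}\label{eq:r2}
d(y_n)^2\le C(n^2/\log n)^{-2/(p-2)}.
\end{equation}

Suppose that $p>2$ and \eqref{QS} holds. The first stage follows one sequence that does not depend on $n$. By Lemma~\ref{lem:eg}(ii), its distance to each solution is nonincreasing, and its accepted steps satisfy $d(z')^2\le d(z)^2-c\,d(z)^p$. All terms after a term $z$ lie within $2d(z)$ of $z$. Hence the sequence converges to some $\bar z\in U^*$, and for large $n$, Lemma~\ref{lem:rec} gives $\|u_1-\bar z\|^2\le Cn^{-4/(p-2)}$. Apply Lemmas~\ref{lem:eg}(i) and~\ref{lem:proj} with $S=\{\bar z\}$ to the other two stages. This yields
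\begin{equation}\label{eq:r3}
\|y_n-\bar z\|^2\le Cn^{-4/(p-2)}.
\end{equation}

\emph{The points visited in Step 1.} Assume that the method does not stop. Round $n$ reports either $y_n$ or a point with $r\le2^{-n}$, and Step 1 never increases $r$. Thus $r(u)\to0$, and \eqref{eq:eb} applies to $u$ in all late rounds. By \eqref{eq:lip} and Lemma~\ref{lem:proj}, $d\le Cd(u)$ along every trial from $u$.

In case (b), take $S$ to consist of the solution nearest to $u$. It follows that every trial stays within $Cd(u)\le Cr(u)^\beta$ of $u$. Since each move halves $r$,
\begin{equation}\label{eq:stay}
\text{all points visited between $u$ and the next call of $\Glob$ lie within $Cr(u)^\beta$ of $u$.}
\end{equation}
In both cases, therefore, Step 1 stays in one controlled set.

\textbf{(i)} Here $\beta=1$. In late rounds, Lemma~\ref{lem:proj} with exponent $2$ gives
\[
r(v)\le Cd(v)\le Cd(u)/\sqrt\nu\le Cr(u)/\sqrt\nu.
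\]
Every trial with $\nu$ above a fixed threshold is therefore accepted. Hence $\nu$ is bounded, and each halving of $r$ costs $\mathcal O(1)$ evaluations. For large $n$, Step 1 ends with $r(u)\le2^{-cn^2}\le2^{-n}$, so $\Glob$ is called only finitely often. Since $\nu$ is bounded, \eqref{eq:lip} bounds the length of each later move by $Cd(u)\le Cr(u)$. These lengths sum geometrically. Thus $z_k$ is within $Cr(z_k)\le C2^{-ck}$ of a limit in $U^*$.

\textbf{(ii)} For $p=1$, \eqref{eq:res} gives $u^+\in U^*$ once $r(u)$ is small. For $1<p<2$, it gives $r(u^+)\le Cd(u^+)\le Cr(u)^{1/(p-1)}$. The first test in Step 1 is then eventually always passed, and $r(u)\le Cd(u)$ gives the stated order.

\textbf{(iii)} A reported point other than $y_n$ has $d\le C2^{-\beta n}$. The rates follow from \eqref{eq:r1}--\eqref{eq:r3} and $k=\Theta(n^2)$. Assume \eqref{QS}. If $\Glob$ is called finitely often, \eqref{eq:stay} shows that $z_k$ is Cauchy. Otherwise, \eqref{eq:r3} and \eqref{eq:stay} give $z_k\to\bar z$.
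\end{proof}

The mechanism in (ii) is familiar from proximal point methods \cite{Luq} and from finite termination under weak sharpness \cite{MZ}.

\section{Randomized Multilevel Projection Method}\label{sec:rand}

\subsection{Algorithmic Framework}

Even when $U^*$ is nonconvex, a random point $Z$ with mean $X$ satisfies
\begin{equation}\label{eq:semi}
\E\,d(PZ)^2\le d(X)^2+\E\|Z-X\|^2.
\end{equation}
To see this, compare with a solution nearest to $X$. An unbiased error thus costs only its square. We exploit this by estimating a long run of small projection steps with the debiasing technique of McLeish \cite{McL} and Rhee and Glynn \cite{RG}. An analogous gain from randomization is known for initial value problems \cite{HM}.

Fix an integer $n\ge2$ and put $N=n^8$. Let $X(u,b)$ be the result of $b$ steps $x\gets P(x-G(x)/N)$ from $u$. Define $Y_j(u,b)$ by the same steps, except that $G$ is evaluated only at indices divisible by $\lceil b/2^j\rceil$, and its last value is reused in between. This takes at most $2^j$ evaluations, and $Y_j=X$ once $2^j\ge b$.

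\begin{algorithm}[H]
\caption{Randomized Multilevel Projection Method}\label{alg:rand}
\textbf{Initialization:} Choose $z_0\in U$ and a budget parameter $n$. Set $u=z_0$.

\textit{Step 1 (one sweep):} For $l=1,\dots,n$, put $b_l=(2l-1)n^6$. Draw an independent $J\ge0$ with probabilities $\varrho_j\propto2^{-j}(j+1)^{-2}$, and set
\[
Z=Y_0(u,b_l)+\frac{Y_{J+1}(u,b_l)-Y_J(u,b_l)}{\varrho_J},\qquad u\gets PZ.
\]

\textit{Step 2:} Return $u$ after $n^3$ sweeps.
\end{algorithm}

Since $\sum_j2^j\varrho_j<\infty$, a sweep takes $\mathcal O(n)$ evaluations in expectation. If $U$ is $\R^m$ or a box, consecutive steps with the same vector merge into one projection. For general $U$, a sweep uses $\mathcal O(n^8)$ projections, and our optimality claim concerns evaluations of $F$ only.

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:est}
Let $b\le N$ and $h=b/N$. Let $H$ be the diameter of the exact trajectory from $u$ to $X=X(u,b)$. The estimator $Z$ built from $Y_j(u,b)$ satisfies $\E Z=X$ and $\|Z-X\|\le ChH(J+1)^3$.
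\end{lemma}

\begin{proof}
The mean is a telescoping sum. Fix $j$ with $a=\lceil b/2^j\rceil\ge2$, so that $a\le2b/2^j$. Put $i'=a\lfloor i/a\rfloor$. Let $x_i$ be the exact iterates, and let $\epsilon_i$ be their distances to the iterates defining $Y_j$. Then
\[
\epsilon_{i+1}\le\epsilon_i+\frac LN\bigl(\epsilon_{i'}+\|x_i-x_{i'}\|\bigr),\qquad\text{so}\qquad
\epsilon_b\le\frac{Le^L}N\sum_{i<b}\|x_i-x_{i'}\|.
\]
A summand is at most $H$ if $i'=0$. By Lemma~\ref{lem:path}(i), it is at most $CH/\ell$ if $i'=\ell a$ with $1\le\ell<2^j$. Hence $\|Y_j-X\|\le ChH(j+1)2^{-j}$. This bound also holds when $a=1$, since then $Y_j=X$. Substituting it into the definition of $Z$ proves the claim.
\end{proof}

Take $S=U^*$ and $p\ge2$. Let $\hat\mu$ be positive and nonincreasing, with $\Delta\ge\hat\mu(d)d^p$ on $U$. Under Assumption~\ref{a3}(a), we may take $\hat\mu(D)=\mu e^{-LD}/\sup_{U^*}M$. Put
\[
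\omega(D)=\min\{D^2,\ \hat\mu(2e^{2L}D)D^p\}.
\]

\begin{lemma}\label{lem:sweep}
Let $n\ge C$. Let a sweep lead from $z$ to $z'$, and put $D=d(z)$ and $\bar x=X(z,N)$. Then
\begin{equation}\label{eq:sweep}
\E\,d(z')^2\le(1+Cn^{-3})D^2-c\,\omega(D).
\end{equation}
Moreover, for every $q\ge2$,
\begin{equation}\label{eq:tail}
d(\bar x)^2\le(1+Cn^{-4})D^2-c\,\omega(D),\qquad\bigl(\E\|z'-\bar x\|^q\bigr)^{1/q}\le C_qD/n.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Exact steps.} Start the path of Lemma~\ref{lem:path} at any $u\in U$, and put $t_0=n^{-4}$. By \eqref{eq:lip}, $f(t_0)\le(1+Cn^{-4})f(0)$, and $d\le e^Ld(u)$ up to time $1$. The error term in \eqref{eq:key} integrates to at most $Cn^{-4}f(0)$ over $[t_0,1]$.

Let $h=b/N\in[2t_0,1]$. If $f\le f(0)/4$ somewhere on $[t_0,h]$, integrate \eqref{eq:key} from that time. Otherwise integrate it from $t_0$, using $d\ge d(u)/2$. In both cases,
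\begin{equation}\label{eq:exact}
d(X(u,b))^2\le(1+Cn^{-4})d(u)^2-ch\,\omega_0(d(u)),\qquad\omega_0(a):=\min\{a^2,\hat\mu(e^La)a^p\}.
\end{equation}
Taking $h=1$ gives the first bound in \eqref{eq:tail}.

\emph{Random errors.} Let $u_l$ be the point after $l$ updates of the sweep. Let $Z_l$ be the $l$th estimator, and put
\[
X_l=X(u_{l-1},b_l),\qquad\bar x_l=X(z,l^2n^6),\qquad\epsilon_l=\|u_l-\bar x_l\|,\qquad h_l=(2l-1)/n^2.
\]
By Lemma~\ref{lem:path}(i) and \eqref{eq:lip}, the exact trajectory from $\bar x_{l-1}$ to $\bar x_l$ has diameter at most $CD/l$. By \eqref{eq:lip}, the one from $u_{l-1}$ to $X_l$ has diameter at most $C(D/l+\epsilon_{l-1})$. Lemma~\ref{lem:est} and the independence of $J$ give
\[
\|Z_l-X_l\|_{L^q}\le C_q\bigl(Dn^{-2}+h_l\|\epsilon_{l-1}\|_{L^q}\bigr).
\]
Also $\epsilon_l\le e^{Lh_l}\epsilon_{l-1}+\|Z_l-X_l\|$. Since $\sum_lh_l=1$ and $h_l\le2/n$, the discrete Gr\"onwall inequality yields
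\[
\|\epsilon_l\|_{L^q}\le C_qD/n,\qquad\|Z_l-X_l\|_{L^2}\le CD/n^2.
\]
This proves the second bound in \eqref{eq:tail}.

\emph{Descent.} Put $a_l=\E\,d(u_l)^2$, so that $a_l\le CD^2$. By \eqref{eq:semi} and \eqref{eq:exact},
\[
a_l\le a_{l-1}-ch_l\,\E\,\omega_0(d(u_{l-1}))+Cn^{-4}D^2.
\]
If $d(\bar x_l)\le D/2$ for some $l$, then $a_l\le D^2/2$, and hence $a_n\le(\frac12+Cn^{-3})D^2$. Otherwise, for each $l$, the event $\epsilon_l\le D/4$ has probability at least $1/2$ and implies $D/4\le d(u_l)\le2e^LD$. Then $\E\,\omega_0(d(u_l))\ge c\,\omega(D)$, and we sum over $l$. Both cases give \eqref{eq:sweep}.
\end{proof}

\begin{theorem}\label{thm:rand}
Suppose that Assumptions~\ref{a1}, \ref{a2}, and~\ref{a3}(a) hold with $p>2$, and put $k=n^4$. Algorithm~\ref{alg:rand} uses $\mathcal O(k)$ evaluations in expectation, and its output satisfies
\[
\E\,d(u)^2=\mathcal O\bigl(k^{-3/(2(p-2))}\bigr).
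\]
\end{theorem}

\begin{proof}
Constants may now depend on $\hat\mu$ and on $R=d(z_0)$, which we may assume positive. On $[0,R]$, we have $\omega(D)\ge cD^p$. By \eqref{eq:tail}, there is $\eta>0$ such that $d(z)\le R$ implies $d(\bar x)\le R-\eta$ for all large $n$. The event $d(z')>R$ then requires $\|z'-\bar x\|\ge\eta$. Consequently,
\begin{equation}\label{eq:exit}
\E\bigl[d(z')^2\mathbf 1_{\{d(z')>R\}}\bigr]\le C_qn^{-q}\qquad\text{whenever }d(z)\le R.
\end{equation}
Let $D_i$ be the distance after $i$ sweeps, let $\sigma$ be the first $i$ with $D_i>R$, and put $K=n^3$. By \eqref{eq:sweep} and Jensen's inequality, $v_i=\E[D_i^2\mathbf 1_{\{\sigma>i\}}]$ satisfies
\[
v_{i+1}\le(1+C/K)v_i-cv_i^{p/2}.
\]
Lemma~\ref{lem:rec} gives $v_K\le Cn^{-6/(p-2)}$. After time $\sigma$, \eqref{eq:sweep} lets the mean square grow by at most a constant factor. Hence \eqref{eq:exit} gives $\E[D_K^2\mathbf 1_{\{\sigma\le K\}}]\le C_qn^{3-q}$. Choose $q=3+6/(p-2)$.
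\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

Consider all problems, in all dimensions, for which $F$ is $L$-Lipschitz, $U^*\neq\emptyset$, \eqref{NS} holds, and $d(z_0)\le R$. An algorithm knows $U,z_0,L,\mu,p,R$ and may evaluate $F$ anywhere in $U$. Let $\mathcal N_{\rm det}(\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm finds $u\in U$ with $d(u)\le\varepsilon$. Define $\mathcal N_{\rm rand}(\varepsilon)$ likewise for randomized algorithms with success probability at least $1/2$. In this section, constants depend only on $p$.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $\mu R^{p-2}\le L$, and $\varepsilon\le cR$. Suppose that $\kappa:=L/(\mu\varepsilon^{p-2})\ge C$. Put $\Lambda=\log(R/\varepsilon)$ if $p=2$, and $\Lambda=1$ if $p>2$. Then
\[
\mathcal N_{\rm det}(\varepsilon)=\Theta(\kappa^2\Lambda),\qquad\mathcal N_{\rm rand}(\varepsilon)=\Theta(\kappa^{4/3}\Lambda).
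\]
The lower bounds hold for operators that vanish on $U^*$.
\end{theorem}

The hard instances satisfy Assumptions~\ref{a1}--\ref{a3} with $L_0=L$ and any $L_1,\alpha$. Solving for $\varepsilon^2$ shows that the first exponent in Theorem~\ref{thm:main}(iii) and the exponent in Theorem~\ref{thm:rand} are minimax optimal.

\subsection{Curves as Solution Sets}

Write $u=(x,y)\in\R\times\R^n$. For a curve $\pi:\R\to\R^n$, let $S$ be its graph, and put $V(u)=(0,y-\pi(x))$ and $v(u)=\|V(u)\|$.

\begin{lemma}\label{lem:graph}
Let $\pi$ be $\theta$-Lipschitz with $\theta\le\frac12$. Let $s=(x^*,\pi(x^*))$ be a point of $S$ nearest to $u$, and put $o=y-\pi(x^*)$. Then
\[
|x-x^*|\le\theta\|o\|,\qquad d_S(u)^2\le\tfrac54\|o\|^2,\qquad d_S\le v\le2d_S,\qquad\ip{V(u)}{u-s}\ge\tfrac12d_S(u)^2.
\]
\end{lemma}

\begin{proof}
Moving $x^*$ toward $x$ by $\eta$ changes the squared distance by at most $2\eta(\theta\|o\|-|x-x^*|)+\mathcal O(\eta^2)$. Minimality gives the first bound, and hence the second. It follows that $\|y-\pi(x)-o\|\le\|o\|/4$. Thus $v\le\frac54\|o\|$ and $\ip{V(u)}{u-s}\ge\frac34\|o\|^2$, which give the remaining bounds.
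\end{proof}

Let $U_0=\R\times\{y:\|y\|\le3\}$ and $c_0=1/150$. A \emph{$\gamma$-block} consists of a curve as in Lemma~\ref{lem:graph}, with $\|\pi\|\le2$, and an operator $B$ on $U_0$ with the following properties. The operator is $C$-Lipschitz, is bounded by $C$, vanishes on $S$, and satisfies $\ip{B(u)}{u-s}\ge c\gamma\,d_S(u)^2$ for every nearest point $s$. Here $c,C$ are absolute. The \emph{gate} of the block is
\[
g(u)=\min\{1,(2-2v(u)/c_0)_+\}.
\]
It is Lipschitz, equals $1$ where $v\le c_0/2$, and vanishes where $v\ge c_0$. Below, $\gamma$ is sufficiently small.

\subsection{A Hard Block for Deterministic Methods}

We use a resisting oracle \cite{NY}.

\begin{lemma}\label{lem:detblock}
Let $T=\lfloor1/(12\gamma^2)\rfloor$ and $n=T+1$. For every deterministic algorithm, there is a $\gamma$-block whose gate vanishes at the first $T$ queries.
\end{lemma}

\begin{proof}
Answer $(-1,0)$ to each query, and let $Q=\{(x_i,y_i)\}_{i\le T}$ be the resulting query set. Choose a unit vector $w$ orthogonal to all $y_i$. Define
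\[
H(x)=2-\gamma\,\bigl|\{\xi\le x:\min_i|\xi-x_i|\le6\gamma\}\bigr|\in[1,2],\qquad\pi(x)=H(x)w,
\]
where the outer bars denote Lebesgue measure. Put
\[
b(u)=\min\{1,2\operatorname{dist}(u,Q)\},\qquad B=bV+(1-b)(-1,0).
\]
This operator is bounded and Lipschitz, and it reproduces the answers. On $S$, we have $b=1$ and $B=0$. On $Q$, we have $v\ge1$ and $g=0$.

Where $b=1$, sharpness follows from Lemma~\ref{lem:graph}. Let $b(u)<1$, so that $|\ip yw|\le\frac12$. The number $x^*$ minimizes $(\xi-x)^2+(H(\xi)-\ip yw)^2$. Since $H\ge1$ is nonincreasing, $x^*\ge x$. Both terms on the right of
\[
\ip{B(u)}{u-s}\ge\tfrac12b\,d_S(u)^2+(1-b)(x^*-x)
\]
are therefore nonnegative. If $b\ge\gamma$, the first term suffices. If $b<\gamma$, then $|x-x_i|<\gamma/2$ for some $i$, while $|x^*-x|\le5\gamma$ by Lemma~\ref{lem:graph}. Hence $H'=-\gamma$ near $x^*$, and stationarity gives
\[
x^*-x=\gamma\bigl(H(x^*)-\ip yw\bigr)\ge\gamma/2.
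\]
The second term then suffices, because $d_S\le5$ on $U_0$.
\end{proof}

\subsection{A Hard Block for Randomized Methods}

The next curve stores many random signs at each of its points, while a query away from the curve reveals at most one sign.

\begin{lemma}\label{lem:randblock}
Let $n=\lfloor\gamma^{-4/3}\rfloor$ and $T=\lfloor n/2\rfloor$. There is a random $\gamma$-block such that, for every deterministic algorithm, the gate vanishes at the first $T$ queries with probability at least $7/8$.
\end{lemma}

\begin{proof}
\emph{Construction.} After increasing $\gamma$ slightly, we may assume $\gamma=\delta^3$ with $\delta=n^{-1/4}$. Then $n\delta=1/\gamma$. For $1\le j\le n$, let $|x|_j$ be the distance from $x$ to $j\delta+n\delta\mathbb Z$. Take independent uniform signs $\sigma_j$, and define
\[
a_j(x)=\frac{\sigma_j}4\Bigl(\frac\delta2-|x|_j\Bigr)_+,\qquad\pi(x)=\int_{-\infty}^xe^{-\gamma(x-\xi)}a(\xi)\,d\xi.
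\]
The vector $a(x)$ has at most one nonzero entry. It is $\frac14$-Lipschitz in $x$ and has norm at most $\delta/8$. Each $|a_j|$ has integral $\delta^2/16$ over a period. Summing over periods gives
\begin{equation}\label{eq:pi}
\delta^2/48\le\sigma_j\pi_j(x)\le\delta^2/8.
\end{equation}
Thus $\|\pi\|\le1/8$, and $\pi'=a-\gamma\pi$ has norm at most $\delta/4$. Let $W(x)$ be diagonal with entries $W_j=(3\delta-|x|_j)_+$, and set
\[
B_0(x,y)=\bigl(-1,\ \gamma y-a(x)+W(x)y\bigr),\qquad B=gV+(1-g)B_0.
\]
Then $B$ is bounded and Lipschitz on $U_0$, with absolute constants, and it vanishes on $S$.

\emph{Sharpness.} By Lemma~\ref{lem:graph}, it suffices to treat $B_0$ where $v\ge c_0/2$. There $c_0/6\le\|o\|\le4$. The vector $u-s$ is orthogonal to the tangent $(1,\pi'(x^*))$. Adding this tangent to $B_0(u)$ gives
\begin{equation}\label{eq:B0}
\ip{B_0(u)}{u-s}=\gamma\|o\|^2+\ip{a(x^*)-a(x)}o+\ip{W(x)y}o.
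\end{equation}
Let $\tilde o$ be the restriction of $o$ to the indices with $|x|_j\le2\delta$. Since $|x-x^*|\le\delta$, both $a(x)$ and $a(x^*)$ are supported on these indices. Orthogonality also gives
\[
|x-x^*|=|\ip o{\pi'(x^*)}|\le(\delta\|\tilde o\|+\gamma\|o\|)/8.
\]
The middle term of \eqref{eq:B0} is therefore at least $-(\delta\|\tilde o\|^2+\gamma\|o\|^2)/32$. At most six entries of $W(x)$ are nonzero, so \eqref{eq:pi} gives
\[
\ip{W(x)y}o\ge\frac12\sum_jW_j\bigl(o_j^2-\pi_j(x^*)^2\bigr)\ge\frac\delta2\|\tilde o\|^2-\delta^5.
\]
Thus \eqref{eq:B0} is at least $\gamma(\|o\|^2/2-\delta^2)$. For small $\delta$, this is at least $\gamma\,d_S(u)^2/5$.

\emph{Hardness.} By \eqref{eq:pi}, $v(u)<c_0$ implies that fewer than $n/8$ indices satisfy $\sigma_jy_j\le0$. Run the algorithm against $B_0$, and with each answer disclose the at most one sign on which it depends. At each of the first $T$ queries, at least $n/2$ signs remain independent and uniform given the past. By Hoeffding's inequality, the query has $v<c_0$ with probability at most $e^{-n/32}$. With probability at least $1-Te^{-n/32}\ge7/8$, all $T$ gate values vanish. On this event, the run against $B$ is identical.
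\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Lower bounds.} We connect $I$ blocks in sequence, in the spirit of zero-chain constructions \cite{CDHS}. Put $\rho_i=2^{I-i}\cdot4\varepsilon/c_0$, $U=\prod_{i=1}^I\rho_iU_0$, and $z_0=0$. Given blocks $B_i$ with gates $g_i$ and graphs $S_i$, define
\[
\Gamma_0=1,\qquad\Gamma_i(u)=\min_{j\le i}g_j(u_j/\rho_j),\qquad F_i(u)=c_1L\,\Gamma_{i-1}(u)\,\rho_iB_i(u_i/\rho_i).
\]
We have
\[
\|F_i(u)-F_i(u')\|\le Cc_1L\sum_{j\le i}2^{j-i}\|u_j-u_j'\|.
\]
Hence $F=(F_1,\dots,F_I)$ is $L$-Lipschitz for a small absolute $c_1$. It vanishes on $S=\prod_i\rho_iS_i$.

Let $d_i$ be the distance from $u_i$ to $\rho_iS_i$, so that $d_i\le5\rho_i$. Let $J$ be the first index whose gate is below $1$, or $J=I$ if there is none. Then $\Gamma_{i-1}=1$ for $i\le J$. If $J<I$, then $d_J\ge c_0\rho_J/4$, and so $\sum_{i>J}d_i^2\le Cd_J^2$. For a nearest point $s\in S$, it follows that
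\[
\ip{F(u)}{u-s}\ge cL\gamma\sum_{i\le J}d_i^2\ge cL\gamma\,d_S(u)^2.
\]
In particular, $U^*=S$. Also $d\le C2^I\varepsilon$ on $U$. Choose $\gamma=C/\kappa$. Take $I=1$ if $p>2$, and $I=\lfloor\log_2(c'R/\varepsilon)\rfloor$ with a small constant $c'$ if $p=2$. Then \eqref{NS} holds, $d(z_0)\le R$, and $I=\Theta(\Lambda)$.

Regard the output as a last query. If it has $d\le\varepsilon$, then $\Gamma_I=1$ there. Let $\tau_i$ be the index of the first query with $\Gamma_i>0$, with $\tau_i=\infty$ if there is none; thus $\tau_0=1$. The answers before $\tau_i$ do not depend on the blocks after $i$. Fix the blocks before $i$, and replace all later components of $F$ by zero. The queries from $\tau_{i-1}$ onward then define an algorithm for block $i$ alone, and it agrees with the true run up to query $\tau_i$.

For a deterministic algorithm, choose the blocks successively by Lemma~\ref{lem:detblock}. Then $\tau_i\ge\tau_{i-1}+T$ for every $i$, so at least $IT\ge c\kappa^2\Lambda$ evaluations are needed.

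For a randomized algorithm, condition on its seed and draw the blocks independently by Lemma~\ref{lem:randblock}. Each inequality $\tau_i\ge\tau_{i-1}+T$ fails with probability at most $1/8$. By Markov's inequality, $\tau_I\ge1+IT/2$ with probability at least $3/4$. An algorithm with fewer than $IT/2$ evaluations therefore has success probability at most $1/4$ on some instance. Here $IT/2\ge c\kappa^{4/3}\Lambda$.

\emph{Upper bounds.} Lemmas~\ref{lem:path}, \ref{lem:proj}, \ref{lem:est}, and~\ref{lem:sweep} use only Lipschitz continuity and the stated bounds on $\Delta$. Apply them to $G=F/L$, which has Lipschitz constant $1$, with $\hat\mu\equiv\mu'=\mu/L\le R^{2-p}$.

Take $n=\lceil C\kappa\rceil$ in Lemma~\ref{lem:proj}. For $p=2$, each call of $\Proj$ halves the distance. For $p>2$, one call reaches accuracy $\varepsilon$, because $R/\varepsilon\le\kappa^{1/(p-2)}$. This proves the deterministic bound.

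Now take $n=\lceil C\kappa^{1/3}\rceil$, and let $v_i$ be the mean squared distance after $i$ sweeps. For $p=2$, \eqref{eq:sweep} gives $v_{i+1}\le(1-c/\kappa)v_i$. For $p>2$, it gives $v_i\le C_4R^2$ for $i\le n^3$, with $C_4\ge1$. For every $\rho\le R$ and $D\ge0$, we have $\omega(D)\ge\mu'\rho^{p-2}(D^2-\rho^2)$. Taking $\rho^2=v_i/(2C_4)$ yields
\[
v_{i+1}\le(1+Cn^{-3})v_i-c\mu'v_i^{p/2},
\]
so Lemma~\ref{lem:rec} applies. In both cases, $\mathcal O(\kappa\Lambda)$ sweeps give $\E\,d^2\le\varepsilon^2/4$ at expected cost $\mathcal O(\kappa^{4/3}\Lambda)$. Abort the run if it exceeds four times this cost bound. Two applications of Markov's inequality show that the success probability is at least $1/2$.\qed

\section{Conclusions}\label{sec:concl}

For $p\le2$, sharpness at a nearest solution is enough for parameter-free linear convergence, and the convergence is superlinear or finite when $p<2$. For $p>2$, the exponent $2/(p-2)$ survives, up to a logarithmic factor, whenever the solution set is convex. For general solution sets, the optimal exponent is $1/(p-2)$ for deterministic methods and $3/(2(p-2))$ for randomized methods.

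We do not know whether the logarithmic factor for convex solution sets is necessary, or whether the randomized rate can be attained with $\mathcal O(1)$ projections per evaluation on every feasible set. The finite-sum setting of \cite[Section 4]{CLH} is not treated here.

\end{document}
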